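# Recurrence, Transience and Minimax Risk in the Multivariate Location Classification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known density on $\mathbb R^m$ gives mass at least $\lambda$ to some set of volume $v$, and independent observations are drawn from an unknown translate of it. Worst-case risk inequalities are proved for two tasks. The first is to classify the translate among the points of a lattice of covolume $v$, where the lattice may be chosen to suit the density. The second is to enclose the translate in a confidence region of volume $v$. On the line, classification with risk $\alpha$ can require of the order of $\lambda^{-2}\log(1/\alpha)$ observations. For $\lambda\le1/3$ and $\alpha\le1/8$, the worst-case order for both tasks is shown to be $\lambda^{-1}\log(1/\lambda)\log(1/\alpha)$ in the plane and $\lambda^{-1}\log(1/\alpha)$ for $m\ge3$, uniformly in $m$. In the plane, both worst-case risks are found exactly in the limit $\lambda\to0$. If the density is spherically symmetric and $\lambda$ is the mass of a ball of diameter $d$, the same worst-case orders hold for arbitrary hypotheses at mutual distance at least $d$.

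## 1 Introduction

In the location classification problem, observations $X_1,\dots,X_k$ are drawn independently from a density $f(x-\theta)$. The shape $f$ is known, and one has to decide which point of a given set is the true $\theta$. A receiver that sees $k$ noisy copies of one point from a signal constellation faces this problem. A distribution-free risk inequality says how many copies are enough, using only one number that measures how concentrated $f$ is.

Hill and Tong [11] and Allaart [1] obtained such inequalities for $n$ points of the real line with spacing $d$. If the interval of length $d$ at one end of the support has mass $\rho$, then by [1, Theorem 5.1 and Remark 5.6] the minimax risk is at most
$$(1-\rho)^k \tag{1}$$
for every $n$. This *tail concentration* $\rho$ vanishes whenever the support is the whole line. One would therefore like to replace it by the Lévy concentration $\lambda$, the largest mass of any interval of length $d$. Allaart proved that this can be done in his sharp bound for $k=1$, and that it cannot for $k=2$. The loss is large: his counterexample needs about $\lambda^{-2}$ observations, while (1) would promise $\lambda^{-1}$ (Example 2.4).

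This paper shows that the loss is a phenomenon of low dimension. In $\mathbb R^m$, equally spaced points become a lattice of covolume $v$, and $\lambda$ becomes the mass of a set of volume $v$. On the line the covolume determines the lattice. For $m\ge2$ it does not, and the lattice is allowed to depend on $f$. For $\lambda\le1/3$ and $\alpha\le1/8$, the number of observations needed to guarantee risk $\alpha$ then has the order
$$\frac1\lambda\log\frac1\lambda\,\log\frac1\alpha\quad(m=2),\qquad\qquad \frac1\lambda\log\frac1\alpha\quad(m\ge3).$$
No smoothness, unimodality or moment condition is assumed. The same orders govern two problems in which no lattice is chosen:

- finding a confidence region of volume $v$ for an unrestricted $\theta\in\mathbb R^m$;
- classifying among any $d$-separated points, when $f$ is spherically symmetric and $\lambda$ is the mass of a ball of diameter $d$.

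The two main results are more precise. Theorem 3.1 states that for $m\ge3$ the bound (1) holds, apart from a polynomial factor in $k\lambda$, with $\lambda/G_m$ in place of $\rho$. The constants $G_m$ are explicit, are less than $7$, and tend to $1$ exponentially fast. No constant below $1$ is possible. Theorem 5.1 gives the best possible bounds in the plane as $\lambda\to0$. For example, a confidence region of area $v$ and fixed level $1-\alpha$ requires
$$\Big(\frac14+o(1)\Big)\frac1\lambda\log\frac1\lambda\,\log\frac1\alpha$$
observations in the worst case.

The dimension enters through a random walk whose steps are the shifts that are hard to detect. The mass that $f$ can put on a small set is controlled by the Green function of this walk, which is finite for $m\ge3$ and diverges logarithmically for $m=2$.

The closest earlier result seems to be that of Compton and Valiant [5]. For spherical Gaussian observations with a common mean and unknown, unequal variances, they show that the known-variance rate is nearly attainable already in dimension two. Their theorem concerns Gaussian observations and holds up to logarithmic factors, but unlike the present results it does not require the noise law to be known. For a known density, Gupta, Lee and Price [9] give finite-sample bounds in terms of a smoothed Fisher information. Compton and Valiant [6] show that pairwise Hellinger distances alone do not determine the difficulty of a location problem. A different connection between location problems and recurrence, through admissibility, is due to Brown [4]. Averaging a union bound over lattices is a standard method of coding theory [13, 15].

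Section 2 fixes the notation and describes the decision rule. Section 3 treats $m\ge3$. Section 4 gives the order of the risk in the plane, and Section 5 its exact limit. Section 6 deals with spherically symmetric densities.

## 2 Notation and tools

Let $\mu$ be a probability measure on $\mathbb R^m$ with Borel density $f$. Under $P_\theta$, the observations $X_1,\dots,X_k$ are independent with density $f(\cdot-\theta)$. Decision rules and confidence regions may be randomized, and regions are jointly measurable in the data and the parameter. The volume of a set $A$ is written $|A|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Definition 2.1** *The* volume concentration *of $\mu$ is $Q(\mu,v)=\sup\{\mu(A):|A|\le v\}$.*

This is at least the Lévy concentration formed with balls or cubes of volume $v$. The supremum is attained on a set where $f$ is largest. Since $\mu$ has no atoms, $Q(\mu,v)\ge\lambda$ holds exactly when there is a Borel set $A$ with
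$$|A|\le v,\qquad \mu(A)=\lambda. \tag{2}$$

**Definition 2.2** *For a countable set $S\subset\mathbb R^m$, the* minimax risk *is*
$$R_k(\mu,S)=\inf_\delta\ \sup_{\theta\in S}P_\theta(\delta\ne\theta),$$
*the infimum being over rules $\delta$ with values in $S$. Put*
$$R^{\rm lat}_k(\mu,v)=\inf_\Gamma R_k(\mu,\Gamma),\qquad R_k^{\rm conf}(\mu,v)=\inf_{\mathcal C}\ \sup_{\theta\in\mathbb R^m}P_\theta(\theta\notin\mathcal C),$$
*where $\Gamma$ runs over the lattices of covolume $v$, and $\mathcal C$ over the confidence regions whose volume never exceeds $v$. The suprema of these two quantities over all densities with $Q(\mu,v)\ge\lambda$ are denoted by $r_m^{\rm lat}(k,\lambda)$ and $r_m^{\rm conf}(k,\lambda)$.*

By scaling, these suprema do not depend on $v$. An upper bound for a lattice applies to any $n$ of its points.

**Lemma 2.3** $R_k^{\rm conf}(\mu,v)\le R_k^{\rm lat}(\mu,v)$.

**Proof:** Let $\delta$ be a rule for $\Gamma$, and let $F$ be a fundamental domain. The set $\mathcal C=\{y+\delta(X_1-y,\dots,X_k-y):y\in F\}$ meets every coset of $\Gamma$ once, so its volume is $v$. If $\theta=y+a$ with $y\in F$ and $a\in\Gamma$, then $P_\theta(\theta\in\mathcal C)=P_a(\delta=a)$. □

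**Example 2.4** Let $m=1$, and let $f=\lambda\big(\frac{1-\lambda}{1+\lambda}\big)^{|j|}$ on $[j,j+1)$ for $j\in\mathbb Z$, as in [1, Example 5.4]. Then $Q(\mu,1)=\lambda$ and $\int\sqrt{f(x)f(x-1)}\,dx=\sqrt{1-\lambda^2}$. Le Cam's two-point inequality [12] gives $R_k(\mu,\mathbb Z)\ge\frac14(1-\lambda^2)^k$.

Conversely, if an interval of length $1$ has mass $\lambda$, a sample quantile and Hoeffding's inequality give risk at most $2e^{-k\lambda^2/2}$. So the worst-case sample size in the classical problem has order $\lambda^{-2}\log(1/\alpha)$.

Three published results will be needed.

**Proposition 2.5** [Siegel [16]] *For $m\ge2$ there is a probability measure of full support on the lattices of covolume $v$ such that*
$$E\sum_{a\in\Gamma\setminus\{0\}}F(a)=\frac1v\int F(a)\,da$$
*for every Borel function $F\ge0$.*

**Proposition 2.6** [Beckner [2], Brascamp and Lieb [3]] *For an integer $j\ge2$, let $q=j/(j-1)$ and $y_j=j^{j-2}/(j-1)^{j-1}$. Then on $\mathbb R^m$,*
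$$\|g_1*\dots*g_j\|_\infty\le y_j^{m/2}\,\|g_1\|_q\cdots\|g_j\|_q .$$

Here $y_2=1$, $y_3=3/4$ and $y_j\le e/j$.

**Proposition 2.7** [Fejes Tóth [7]] *Among convex polygons of given area with at most six sides, the integral of a nonincreasing function of $|x|$ is largest for the regular hexagon centered at the origin.*

Put $u=\sqrt f$ and $\hat u(\xi)=\int u(x)e^{-2\pi ix\cdot\xi}dx$. The squared Hellinger distance from $\mu$ to its translate by $a$ is
$$\psi(a)=1-\int u(x)u(x-a)\,dx=\tfrac12\|u-u(\cdot-a)\|_2^2=\int(1-\cos2\pi a\cdot\xi)\,|\hat u(\xi)|^2d\xi. \tag{3}$$
The function $\psi$ is even and continuous, it tends to $1$ at infinity, and $\sqrt\psi$ is subadditive. Write
$$B_s=\{a:\psi(a)\le s\}.$$
For $0<s<1$ this is a compact symmetric neighborhood of $0$.

Suppose (2) holds with $\lambda>0$, and let $g=u1_A/\sqrt\lambda$. Then $\|g\|_2=1$, $|\hat g|^2\le\|g\|_1^2\le|A|$ and $\langle u,g\rangle^2=\lambda$. The Plancherel theorem and the Cauchy–Schwarz inequality give, for every measurable $\phi\ge0$ and every $\tau>0$,
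$$\lambda\le\Big(\tau+\int\phi|\hat u|^2\Big)\int\frac{|\hat g|^2}{\tau+\phi}. \tag{4}$$
This is the usual duality between a Dirichlet form and its resolvent; see [8].

The decision rule is a restricted maximum likelihood rule. Let $\ell(\theta)=\prod_if(X_i-\theta)$. Put $W(\theta)=\ell(\theta)$ if at least two observations lie in $A+\theta$, and $W(\theta)=0$ otherwise. The rule selects the strict maximizer of $W$ on $S$ if there is one, and an arbitrary point if not. Define
$$p(a)=P_0\big(W(a)\ge W(0)>0\big),\qquad \varepsilon_k=P_0(W(0)=0)\le(1+k\lambda)(1-\lambda)^{k-1}.$$
Then
$$R_k(\mu,S)\le\varepsilon_k+\sup_{\theta\in S}\ \sum_{a\in S-\theta,\ a\ne0}p(a). \tag{5}$$

**Lemma 2.8** *Assume (2), and let $k\ge3$ and $0<s_0<1$.*

*(i) $p(a)\le e^{-k\psi(a)}$.*

*(ii) If $\eta$ is a measure with $\int_{B_s}\mu(A+a)\,\eta(da)\le Ks$ for $s_0\le s\le1$, then*
$$\int_{\{\psi\ge s_0\}}p\,d\eta\le\tfrac12Kk\lambda(1+ks_0)(1-s_0)^{k-2}.$$

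*(iii) If $m\ge2$ and $|\{\psi<s_0\}|\le v$, then*
$$R_k^{\rm lat}(\mu,v)\le\varepsilon_k+\frac2v\int_{\{\psi\ge s_0\}}p(a)\,da.$$

**Proof:** On the event defining $p(a)$ one has $\ell(0)\le\sqrt{\ell(0)\ell(a)}$. Integration gives $p(a)\le(1-\psi(a))^k$, and (i) follows.

On the same event, two observations lie in $A+a$. Since $\big(\int_{A+a}u(x)u(x-a)\,dx\big)^2\le\lambda\,\mu(A+a)$,
$$p(a)\le\binom k2\lambda\,\mu(A+a)\,(1-\psi(a))^{k-2}.$$
Write $(1-\psi)^{k-2}=\int_\psi^1(k-2)(1-s)^{k-3}ds$. By Fubini's theorem the integral in (ii) is at most
$$\binom k2\lambda K\int_{s_0}^1(k-2)(1-s)^{k-3}s\,ds\le\binom k2\lambda K\Big(s_0+\frac1{k-1}\Big)(1-s_0)^{k-2}.$$
This proves (ii).

For (iii), take $\Gamma$ at random as in Proposition 2.5. Its nonzero points in $\{\psi<s_0\}$ come in pairs $\pm a$, and their expected number is at most $1$. So with probability at least $1/2$ there are none. Conditionally on this event, the mean of $\sum_{a\in\Gamma\setminus\{0\}}p(a)$ is at most $\frac2v\int_{\{\psi\ge s_0\}}p$. Now use (5). □

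## 3 Three or more dimensions

For $m\ge3$ define
$$G_m=\sum_{j\ge2}y_j^{m/2}=1+\Big(\frac34\Big)^{m/2}+\Big(\frac{16}{27}\Big)^{m/2}+\cdots.$$
From $y_j\le e/j$ one gets $G_3<7$. Since $y_j\le3/4$ for $j\ge3$, it follows that $G_m\le1+6(3/4)^{(m-3)/2}$.

**Theorem 3.1** *If $m\ge3$, $k\ge3$ and $0<\lambda<1$, then*
$$(1-\lambda)^k\le r_m^{\rm conf}(k,\lambda)\le r_m^{\rm lat}(k,\lambda)\le G_m(1+k\lambda)^2\Big(1-\frac\lambda{G_m}\Big)^{k-2}.$$

**Corollary 3.2** *Let $m\ge3$, $\lambda\le1/3$ and $\alpha\le1/8$. For either task, the least $k$ with worst-case risk at most $\alpha$ lies between $c\lambda^{-1}\log(1/\alpha)$ and $C\lambda^{-1}\log(1/\alpha)$.*

The corollary is immediate. The theorem rests on the next lemma, whose planar part is used in Section 4. Put
$$\omega(s)=G_ms\quad(m\ge3),\qquad\omega(s)=2s\big(1+e\log(1+1/s)\big)\quad(m=2).$$

**Lemma 3.3** *Let $m\ge2$ and $s>0$. Every Borel set $A$ with $|A|\le|B_s|$ satisfies $\mu(A)\le\omega(s)$. If $m=2$ and $s<1$, then every Borel set $A$ of finite area satisfies*
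$$\mu(A)\le2s\Big(1+e\,\frac{|A|}{|B_s|}\log(1+1/s)\Big). \tag{6}$$

**Proof:** One may assume $s<1$ and $\mu(A)>0$. Let $w=|B_s|$, and let $\beta$ be the uniform density on $B_s$. By (3), the function $\phi=1-\hat\beta$ satisfies $\int\phi|\hat u|^2=\int\psi\beta\le s$. Expanding $1/(\tau+\phi)$ as a geometric series in (4) gives
$$\mu(A)\le(\tau+s)\sum_{j\ge0}(1+\tau)^{-j-1}\langle g,\beta^{*j}*g\rangle. \tag{7}$$

Suppose $m\ge3$ and $|A|\le w$. The $j$-th inner product is the value at $0$ of a convolution of $j+2$ functions. With $q=(j+2)/(j+1)$, one has $\|\beta\|_q=w^{1/q-1}$ and, by Hölder's inequality, $\|g\|_q\le w^{1/q-1/2}$. Thus $\|g\|_q^2\|\beta\|_q^j\le1$, and Proposition 2.6 bounds the inner product by $y_{j+2}^{m/2}$. Letting $\tau\downarrow0$ in (7) gives $\mu(A)\le G_ms$.

Suppose $m=2$. Proposition 2.6 gives $\|\beta^{*j}\|_\infty\le e/(jw)$ for $j\ge2$, and this is also true for $j=1$. The $j$-th inner product is therefore at most $e|A|/(jw)$ for $j\ge1$, and it equals $1$ for $j=0$. Taking $\tau=s$ in (7) gives (6), which contains the first assertion. □

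Under (2), the lemma applied to the translates of $B_s$ yields
$$\frac1v\int_{B_s}\mu(A+a)\,da=\frac1v\int_A\mu(x+B_s)\,dx\le\omega(s). \tag{8}$$

**Proof of Theorem 3.1** Assume (2), and put $s_0=\lambda/G_m$. For $s<s_0$, Lemma 3.3 forces $|B_s|<|A|\le v$. Hence $|\{\psi<s_0\}|\le v$. By (8), Lemma 2.8(ii) applies to $\eta(da)=da/v$ with $K=G_m$. Lemma 2.8(iii) then gives
$$R_k^{\rm lat}(\mu,v)\le(1+k\lambda)(1-\lambda)^{k-1}+k\lambda(G_m+k\lambda)(1-\lambda/G_m)^{k-2}.$$
The upper bound follows because $1+x+x(G_m+x)\le G_m(1+x)^2$ for $x\ge0$. The middle inequality is Lemma 2.3, and the lower bound comes from the next example. □

**Example 3.4** Let $\mu=\lambda\mu'+(1-\lambda)\mu_T$, where $\mu'$ is uniform on the centered ball of volume $v$ and $\mu_T$ is uniform on the centered ball of radius $T$. Write $P^T_\theta$ for the law of a sample from $\mu_T$ translated by $\theta$. Then $P_\theta\ge(1-\lambda)^kP_\theta^T$.

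Fix $v'>0$ and $\epsilon>0$, and let $D$ be a ball of volume $v'/\epsilon$. For large $T$, the total variation distance between $P_a^T$ and $P_0^T$ is at most $\epsilon$ for all $a\in D$. If $\mathcal C$ has volume at most $v'$, Fubini's theorem provides $a\in D$ with $P_0^T(a\in\mathcal C)\le\epsilon$. Hence $P_a(a\notin\mathcal C)\ge(1-2\epsilon)(1-\lambda)^k$.

**Remark 3.5** Good lattices are plentiful. By Markov's inequality, a random lattice has risk at most twice the upper bound of Theorem 3.1 with probability at least $1/4$. However, no single lattice is good for all densities. Given $\Gamma$ with a basis vector $a$ and a fundamental domain $F$, place the masses of Example 2.4 uniformly on the sets $F+ja$. Then $Q(\mu,v)=\lambda$ and $R_k(\mu,\Gamma)\ge\frac14(1-\lambda^2)^k$.

## 4 Two dimensions

In this section and the next, $m=2$, $0<\lambda\le1/3$, and
$$L=\log(1/\lambda),\qquad\kappa=\lambda/L.$$

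**Theorem 4.1** *For all $k\ge1$ and $0<\lambda\le1/3$,*
$$\tfrac14e^{-Ck\kappa}\le r_2^{\rm conf}(k,\lambda)\le r_2^{\rm lat}(k,\lambda)\le Ce^{-ck\kappa}.$$
*In particular, for $\alpha\le1/8$ the least $k$ with worst-case risk at most $\alpha$ has order $\lambda^{-1}\log(1/\lambda)\log(1/\alpha)$ for both tasks.*

Given (2), call a measure $\eta$ *admissible* if for all $s>0$
$$\eta(B_s)\le|B_{4s}|/v\qquad\text{and}\qquad\int_{B_s}\mu(A+a)\,\eta(da)\le\omega(4s). \tag{9}$$
By (8) and the monotonicity of $\omega$, the measure $da/v$ is admissible. The factor $4$ is there for use in Section 6.

**Lemma 4.2** *There is an absolute constant $c_0\in(0,1/16)$ such that, under (2), $|B_{4c_0\kappa}|\le v$. Moreover, if $k\ge3$, $s_0\ge c_0\kappa$ and $\eta$ is admissible, then*
$$\int_{\{\psi\ge s_0\}}p\,d\eta\le\frac C{k\kappa}\Big((1+ks_0)e^{-ks_0}+e^{-k\lambda/20}\Big).$$

**Proof:** For $s\le\lambda/4$, inequality (6) gives
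$$|B_s|\le4ev\,\lambda^{-1}s\log(1+1/s).$$
If $0<b\le1$ and $s\ge b\kappa$, then $\log(1+1/s)\le(3+\log(1/b))L$. Hence $|B_{4c_0\kappa}|\le v$ for a small absolute $c_0$. It also follows that $\eta(B_s)\le Cs/\kappa$ for $c_0\kappa\le s\le\lambda/16$.

By Lemma 2.8(i), the set $\{s_0\le\psi\le\lambda/16\}$ therefore contributes at most
$$\int_{s_0}^\infty ke^{-ks}\,\frac{Cs}\kappa\,ds=\frac C{k\kappa}(1+ks_0)e^{-ks_0}.$$
For $s\ge\lambda/16$ one has $\omega(4s)\le CLs$. By Lemma 2.8(ii), the set $\{\psi\ge\lambda/16\}$ contributes at most $CLk\lambda(1+k\lambda)e^{-k\lambda/16}$. Since $L=k\lambda/(k\kappa)$, this is at most $C(k\kappa)^{-1}e^{-k\lambda/20}$. □

**Proof of Theorem 4.1** For the upper bound one may assume $k\kappa\ge1$, so that $k\ge3$. Combine Lemma 4.2 with Lemma 2.8(iii), taking $s_0=c_0\kappa$. The lower bound follows from the next example, which uses Moser's logarithmic profile [14]. □

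**Example 4.3** For $T\ge1$ let $u(x)=c_T\,\chi(|x|)$, where $c_T$ makes $\|u\|_2=1$ and
$$\chi(r)=\begin{cases}1+\log T,&r\le1,\\ 1+\log(T/r),&1\le r\le T,\\ e^{1-r/T},&r\ge T.\end{cases}$$
Scaling shows that $c_T^2T^2$ stays between two positive constants. The unit disc has mass $\pi c_T^2(1+\log T)^2$. This mass is continuous in $T$, equals $2/5$ at $T=1$, and tends to $0$. Choose $T$ so that it equals $\lambda$. Then $1+\log T$ has the order of $L$, and is asymptotic to $L/2$ as $\lambda\to0$. Direct calculation gives
$$|\nabla\log u|\le\frac1{1+\log T},\qquad\|\nabla u\|_2^2=\frac{2\lambda(\log T+3/4)}{(1+\log T)^2}. \tag{10}$$
So $\|\nabla u\|_2^2\le C\kappa$, and $\|\nabla u\|_2^2\sim4\kappa$ as $\lambda\to0$.

Let $\mathcal C$ be a region of area at most $4$; this includes the case $v=\pi$. Averaging over the centered disc of area $8$ gives a point $a$ with $|a|\le2$ and $P_0(a\notin\mathcal C)\ge1/2$. By (10),
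$$\int\frac{f(x)^2}{f(x-a)}\,dx\le1+(1+e^2)^2\|u-u(\cdot-a)\|_2^2\le1+C\kappa.$$
The Cauchy–Schwarz inequality now gives $\frac14\le P_a(a\notin\mathcal C)\,(1+C\kappa)^k$.

## 5 The best possible bound in the plane

Let $Z$ be a standard normal vector in $\mathbb R^2$, and let $H(w)$ be a regular hexagon of area $w$ centered at $0$.

**Theorem 5.1** *If $\lambda\to0$ and $k\lambda/\log(1/\lambda)\to t\in(0,\infty)$, then*
$$r_2^{\rm conf}(k,\lambda)\to e^{-4t}\qquad\text{and}\qquad r_2^{\rm lat}(k,\lambda)\to P\big(Z\notin H(8\pi t)\big).$$
*Both limits are attained along the densities of Example 4.3.*

Since the risks are nonincreasing in $k$, this has the following consequence.

**Corollary 5.2** *For fixed $\alpha\in(0,1)$, the least $k$ with $r_2^{\rm conf}(k,\lambda)\le\alpha$ is asymptotic to $\frac1{4\lambda}\log\frac1\lambda\log\frac1\alpha$ as $\lambda\to0$.*

The difficulty is that $f$ may be arbitrarily rough and may change with $\lambda$. The proof shows that, unless the problem is easy, $f$ can be smoothed in suitable coordinates with almost no loss of concentration. Three lemmas are needed. From here to the end of the section, $v=\pi$.

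**Lemma 5.3** *Fix $C_1>0$ and $\gamma>1$. Assume (2), and let $\phi\ge0$ satisfy $|\{\phi\le\delta\}|\le b\delta+C_1\delta^\gamma$ for $0<\delta\le1/2$. Then, as $\lambda\to0$,*
$$1\le\Big(\frac1\kappa\int\phi|\hat u|^2+o(1)\Big)\big((1+o(1))\pi b+o(1)\big),$$
*where the $o(1)$ terms depend only on $\lambda$, $C_1$ and $\gamma$.*

**Proof:** Since $\|\hat g\|_2=1$ and $|\hat g|^2\le\pi$,
$$\int\frac{|\hat g|^2}{\tau+\phi}=\int_0^\infty\frac{d\delta}{(\tau+\delta)^2}\int_{\{\phi\le\delta\}}|\hat g|^2\le2+\pi b\log(1+1/\tau)+\frac{\pi C_1}{\gamma-1}.$$
Take $\tau=\kappa/L$, so that $\log(1+1/\tau)\sim L$, and divide (4) by $\lambda=\kappa L$. □

The next lemma says that a large set of nearly undetectable shifts cannot be widely scattered. The use of sumsets of level sets of a characteristic function goes back to Halász [10].

**Lemma 5.4** *Fix $K\ge1$ and assume (2). If $\lambda$ is small enough in terms of $K$, and $|B_{K\kappa}|\ge\pi$, then $|\det(a_1,a_2)|\le5K$ for all $a_1,a_2\in B_{K\kappa}$.*

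**Proof:** Suppose that $|\det(a_1,a_2)|>5K$. Let $\beta$ be the uniform density on $B_{K\kappa}$, and put
$$\phi(\xi)=1-\hat\beta(\xi)+\sum_{i=1}^2(1-\cos2\pi a_i\cdot\xi),\qquad Y_\delta=\{\phi\le\delta\}\quad(0<\delta\le\tfrac12).$$
By (3), $\int\phi|\hat u|^2\le3K\kappa$. The sets $Y_\delta$ are compact. Since $\sqrt\phi$ is subadditive, $Y_\delta+Y_\delta\subset Y_{4\delta}$ for $\delta\le1/8$. Also $\hat\beta\ge1/2$ on $Y_{1/2}$, so
$$|Y_{1/2}|\le4\|\beta\|_2^2\le4/\pi<2.$$

Because $1-\cos2\pi x\ge8\,{\rm dist}(x,\mathbb Z)^2$, the map $\xi\mapsto(a_1\cdot\xi,a_2\cdot\xi)$ sends $Y_\delta$ into the union of the disjoint squares
$$z+\big[-\sqrt{\delta/8},\sqrt{\delta/8}\,\big]^2,\qquad z\in\mathbb Z^2.$$
This splits $Y_\delta$ into finitely many nonempty compact pieces, indexed by points $z$. If there is only one piece, then $|Y_\delta|\le\delta/(10K)$.

Suppose instead that the pieces are $F_1,\dots,F_n$ with $n\ge2$, listed in the lexicographic order of their indices, and that $\delta\le1/8$. The sets
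$$F_1+F_1,\quad F_1+F_2,\quad F_2+F_2,\quad\dots,\quad F_{n-1}+F_n,\quad F_n+F_n$$
lie in distinct pieces of $Y_{4\delta}$. The Brunn–Minkowski inequality gives
$$|Y_{4\delta}|\ge4\sum_{i\le n}|F_i|+\sum_{i<n}\big(|F_i|+|F_{i+1}|\big)\ge5|Y_\delta|.$$
The set $Y_{4\delta}$ again has at least two pieces. The step can therefore be repeated until $4^j\delta\in(1/8,1/2]$. It follows that $|Y_\delta|\le2\cdot5^{-j}\le2(8\delta)^\gamma$, where $\gamma=\log_45>1$. The final bound also holds for $\delta>1/8$.

In all cases $|Y_\delta|\le\delta/(10K)+2(8\delta)^\gamma$. Lemma 5.3 gives $1\le3\pi/10+o(1)$, which is false for small $\lambda$. □

The third lemma is a version of Le Cam's local asymptotic normality [12] for densities that vary with $k$.

**Lemma 5.5** *Let $f=u^2$ be positive, locally Lipschitz densities depending on $k$, with Fisher information $I=4\int\nabla u\,\nabla u^{\mathsf T}$. Suppose that*
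$$\|\nabla\log f\|_\infty\to0,\qquad kI\to\sigma^2{\rm Id}\quad(\sigma>0),\qquad k\|\nabla u(\cdot-a)-\nabla u\|_2^2\to0,$$
*the last uniformly for bounded $a$. Put $V=-\sum_i\nabla\log f(X_i)$. Under $P_0$, $V$ converges in law to $\sigma Z$, and each of its exponential moments stays bounded. Uniformly for bounded $a$,*
$$k\psi(a)\to\frac{\sigma^2|a|^2}8,\qquad\log\frac{\ell(a)}{\ell(0)}=a\cdot V-\frac{\sigma^2|a|^2}2+o_{P_0}(1), \tag{11}$$
$$E_0\Big|\frac{\ell(a)}{\ell(0)}-e^{a\cdot V-\sigma^2|a|^2/2}\Big|\to0. \tag{12}$$

**Proof:** The summands of $V$ are centered and uniformly small, and $V$ has covariance $kI$. Lindeberg's theorem and Bernstein's moment bound give the assertions about $V$.

The third hypothesis gives $\|u(\cdot-a)-u+a\cdot\nabla u\|_2=o(k^{-1/2})$, and hence the limit of $k\psi(a)$. The variables $w_i=u(X_i-a)/u(X_i)-1$ are uniformly small. The difference $\sum w_i-a\cdot V/2$ has mean $-k\psi(a)$ and variance $o(1)$. The sum $\sum w_i^2$ has mean $2k\psi(a)$ and variance $o(1)$. Now (11) follows from
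$$2\sum\log(1+w_i)=2\sum w_i-(1+o(1))\sum w_i^2.$$
The exponentials in (12) are uniformly integrable and their means tend to $1$, while $E_0[\ell(a)/\ell(0)]=1$. So (11) implies (12) by Scheffé's argument. □

**Proof of Theorem 5.1** Consider a sequence $\lambda\to0$ with $k\kappa\to t$, together with densities satisfying (2). For the upper bounds it suffices to show that every such sequence has a subsequence along which they hold. Constants may now depend on $t$. A linear change of coordinates with determinant $\pm1$ preserves $Q$ and both risks.

*Step 1: the easy case.* Fix a large $K$. Suppose that $|B_{K\kappa}|\le\pi$ along a subsequence. Since $k\lambda\to\infty$, Lemmas 2.8(iii) and 4.2 give
$$\limsup R_k^{\rm lat}(\mu,\pi)\le C(1+Kt)e^{-Kt}.$$
For $K$ large in terms of $t$, this is less than $e^{-4t}$. Moreover $e^{-4t}\le P(Z\notin H(8\pi t))$, because $e^{-4t}$ is the probability that $Z$ misses the centered disc of area $8\pi t$. Both upper bounds thus hold in this case. Assume from now on that $|B_{K\kappa}|>\pi$.

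*Step 2: choice of coordinates.* Choose $a_1,a_2\in B_{K\kappa}$ to maximize $|\det(a_1,a_2)|$. By maximality, $B_{K\kappa}$ lies in the parallelogram with vertices $\pm a_1\pm a_2$. By Lemma 5.4, coordinates can then be chosen so that $B_{K\kappa}\subset[-\sqrt{5K},\sqrt{5K}]^2$.

For $\xi\ne0$ and $0<\epsilon<1$, consider the points $a$ of this square with ${\rm dist}(a\cdot\xi,\mathbb Z)\le\epsilon\min(1,|\xi|)$. They are covered by $C(1+|\xi|)$ strips of width $2\epsilon\min(1,|\xi|)/|\xi|$, so their area is at most $C\epsilon$. For a small fixed $\epsilon$ this is less than half the area of $B_{K\kappa}$. The uniform density $\beta$ on $B_{K\kappa}$ therefore satisfies $1-\hat\beta(\xi)\ge c\min(1,|\xi|^2)$. Since $1-\cos2\pi a\cdot\xi\le C(1+|a|^2)\min(1,|\xi|^2)$, formula (3) gives
$$\psi(a)\le C(1+|a|^2)\kappa\qquad\text{for all }a. \tag{13}$$

*Step 3: smoothing.* Put $h=L^{1/4}$, and let $U,U'$ be independent with density $\zeta$ proportional to $\exp(-\sqrt{1+|x/h|^2})$. The statistician may add an independent copy of $U$ to each observation. So it suffices to bound the risks for the density $f_1=f*\zeta$. Write $u_1=\sqrt{f_1}$, and let $\mu_1$ be the corresponding measure.

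The triangle inequality in $L^2(A)$ gives $\sqrt{\mu(A-y)}\ge\sqrt\lambda-\sqrt{2\psi(y)}$. By (13), $E\psi(U)\le Ch^2\kappa=o(\lambda)$. Hence $\mu_1(A)=E\mu(A-U)\ge(1-o(1))\lambda$.

Let $\partial$ be a partial derivative of order $j\in\{1,2\}$. Then $|\partial\zeta|\le2h^{-j}\zeta$ and $\int\partial\zeta=0$. In particular $|\nabla\log f_1|\le C/h$, and
$$\partial f_1(x)=E\Big[\big(f(x-U)-f(x-U')\big)\frac{\partial\zeta(U)}{\zeta(U)}\Big].$$
Factoring the difference of squares and applying the Cauchy–Schwarz inequality gives
$$\int\frac{(\partial f_1)^2}{f_1}\le32h^{-2j}E\psi(U-U')\le Ch^{2-2j}\kappa.$$
Together with the bound on $\nabla\log f_1$, this yields
$$\|\nabla u_1\|_2^2\le C\kappa,\qquad\|D^2u_1\|_2^2\le C\kappa/h^2. \tag{14}$$
Replace $\mu$ by $\mu_1$ and drop the subscript. After shrinking $A$ if necessary, and changing $\lambda$ by a factor $1-o(1)$, condition (2) holds again. One still has $k\kappa\to t$.

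*Step 4: the information bound.* By (14), $kI$ converges along a subsequence to a matrix $J$. Let $M$ be positive definite with $\det M=1$, and put $\phi(\xi)=4\pi^2\xi^{\mathsf T}M\xi$. Then
$$\int\phi|\hat u|^2=\tfrac14{\rm tr}(MI),\qquad|\{\phi\le\delta\}|=\frac\delta{4\pi}.$$
Lemma 5.3 gives ${\rm tr}(MJ)\ge16t$. The infimum of the left side over $M$ is $2\sqrt{\det J}$. After one more fixed change of coordinates, therefore,
$$J=\sigma^2{\rm Id},\qquad\sigma^2\ge8t.$$
By Step 3, all hypotheses of Lemma 5.5 now hold.

*Step 5: distant competitors.* For every sufficiently large $K'$, (11) shows that $B_{K'\kappa}$ eventually contains the closed unit disc. Lemma 5.4, with $a_2$ a unit vector, then shows that $B_{K'\kappa}$ lies in the disc of radius $5K'$. Lemma 4.2 with $s_0=K'\kappa$ yields
$$\lim_{r\to\infty}\ \limsup_{\lambda\to0}\int_{|a|>r}p(a)\,da=0.$$
Fix $\epsilon\in(0,1/2)$, a covolume $w$, and a relatively compact neighborhood $\mathcal U$ of a hexagonal lattice among the lattices of covolume $w$. The set $\mathcal U$ has positive probability in Proposition 2.5. So there is a fixed $r$ such that, for each small $\lambda$, some $\Gamma\in\mathcal U$ satisfies
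$$\sum_{a\in\Gamma,\ |a|>r}p(a)\le\epsilon. \tag{15}$$
The points $a\in\Gamma$ with $0<|a|\le r$ are bounded in number and bounded away from $0$. Thus (11) holds for all of them simultaneously. Note also that $\varepsilon_k\to0$.

*Step 6: classification.* Take $w=\pi$. Take $\mathcal U$ so small that the Voronoi cell of each of its lattices contains $(1-\epsilon)H(\pi)$. If $V/\sigma^2\in(1-\epsilon)^2H(\pi)$, then
$$a\cdot V-\sigma^2|a|^2/2\le-\epsilon\sigma^2|a|^2/2\qquad\text{for all }a\in\Gamma.$$
By (11) and (15), the rule of Section 2 has risk at most $\epsilon+P\big(Z/\sigma\notin(1-\epsilon)^2H(\pi)\big)+o(1)$. Let $\epsilon\downarrow0$ and use $\sigma^2\ge8t$. This gives $\limsup R_k^{\rm lat}\le P(Z\notin H(8\pi t))$.

*Step 7: confidence regions.* Take $w$ and $\mathcal U$ so small that the Voronoi cells have diameter at most $2\epsilon$. Put
$$\mathcal C=\{\theta:\ W(\theta)>W(\theta+a)\text{ for all }a\in\Gamma\text{ with }|a|\ge2-2\epsilon\}.$$
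The points of $\mathcal C$ in one coset of $\Gamma$ form a set of diameter at most $2-2\epsilon$. The union of the Voronoi cells around them has diameter at most $2$, and so has area at most $\pi$ by the isodiametric inequality. Each coset thus contains at most $\pi/w$ points of $\mathcal C$, and $|\mathcal C|\le\pi$.

If $|V|/\sigma^2\le1-2\epsilon$ and $|a|\ge2-2\epsilon$, then $a\cdot V-\sigma^2|a|^2/2\le-\epsilon\sigma^2|a|$. By (11), (15) and translation invariance,
$$P_\theta(\theta\notin\mathcal C)\le\epsilon+e^{-\sigma^2(1-2\epsilon)^2/2}+o(1)$$
uniformly in $\theta$. Letting $\epsilon\downarrow0$ gives $\limsup R_k^{\rm conf}\le e^{-4t}$.

The matching lower bounds are proved in the next example. □

**Example 5.6** Take the densities of Example 4.3. By (10) and rotational symmetry, $\|\nabla\log f\|_\infty\to0$ and $kI\to8t\,{\rm Id}$. The vector field $\nabla u/c_T$ is bounded by $1$. For $|x|>1$ it is locally Lipschitz, with derivative $O(|x|^{-2})$ uniformly in $T$. So for bounded $a$,
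$$\|\nabla u(\cdot-a)-\nabla u\|_2^2=O(c_T^2)=O(\kappa/L).$$
Lemma 5.5 applies with $\sigma^2=8t$. Let $\varphi$ be the density of $Z/\sigma$, and let $D$ be a large centered disc. The exponential in (12) equals $\varphi(y-a)/\varphi(y)$ at $y=V/\sigma^2$.

For any regions $\mathcal C$ of area at most $\pi$, (12) and the moment bounds for $V$ give
$$\begin{aligned}\limsup\int_DP_\theta(\theta\in\mathcal C)\,d\theta&\le\int\Big(\sup_{|E|\le\pi}\int_{E\cap D}\varphi(y-\theta)\,d\theta\Big)dy\\&\le|D|(1-e^{-4t})+\int_{D^c}\int_D\varphi(y-\theta)\,d\theta\,dy.\end{aligned}$$
The last term is $o(|D|)$ as $D$ grows. Hence $\liminf R_k^{\rm conf}\ge e^{-4t}$.

Now take any sequence of lattices of covolume $\pi$. Suppose first that their shortest nonzero vectors $a$ tend to $0$ along a subsequence. By (12), the hypotheses $0,a,\dots,ja$ become indistinguishable for every fixed $j$, so the risk tends to $1$ along that subsequence.

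Otherwise, by Mahler's compactness theorem, a subsequence converges to a lattice $\Gamma$ of covolume $\pi$. Consider the $n$ hypotheses that converge to the points of $\Gamma\cap D$. By (12), the sum of their probabilities of correct classification is asymptotically at most
$$\int\max_{\theta\in\Gamma\cap D}\varphi(y-\theta)\,dy.$$
The Voronoi cells of these $n$ points contribute $n\int_F\varphi$, where $F$ is the cell of $0$. The rest of the plane contributes $o(n)$ as $D$ grows. The cell $F$ is a convex polygon of area $\pi$ with at most six sides, so $\int_F\varphi\le P(Z\in H(8\pi t))$ by Proposition 2.7. Since the argument applies to every subsequence, $\liminf R_k^{\rm lat}\ge P(Z\notin H(8\pi t))$.

## 6 Spherically symmetric distributions

The bad density in Remark 3.5 is aligned with one of the differences between hypotheses. Spherical symmetry rules this out, and then the hypotheses may be arbitrary.

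**Theorem 6.1** *Let $f$ be a spherically symmetric density on $\mathbb R^m$ that gives mass at least $\lambda\in(0,1)$ to some open ball of diameter $d$. Let $S$ be any set whose points are at mutual distance at least $d$.*

*(i) If $m\ge3$ and $k\ge3$, then*
$$R_k(\mu,S)\le4G_m(1+k\lambda)^2\Big(1-\frac\lambda{4G_m}\Big)^{k-2}.$$
*The supremum of the risk over all such $f$ and $S$ is at least $(1-\lambda)^k$.*

*(ii) If $m=2$ and $\lambda\le1/3$, then $R_k(\mu,S)\le Ce^{-ck\lambda/\log(1/\lambda)}$. The supremum is at least $\frac14e^{-Ck\lambda/\log(1/\lambda)}$.*

The density of Example 2.4 is symmetric about $1/2$, so symmetry brings no such gain on the line.

**Proof:** Let $D$ be the centered open ball of diameter $d$, and put $v=|D|$. Choose $A\subset x_0+D$ satisfying (2). Fix $\theta\in S$, and let $\eta$ be counting measure on $(S-\theta)\setminus\{0\}$.

Suppose a point $a$ of this set lies in $B_s$. By symmetry, $B_s$ contains the sphere of radius $|a|$. Since $m\ge2$, every vector of length at most $2|a|$ is a sum of two vectors on that sphere. So $B_{4s}$ contains the ball of radius $2|a|$. In particular $D+a\subset B_{4s}$ and $|B_{4s}|>v$.

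The balls $D+a$ are disjoint. Hence $v\,\eta(B_s)\le|B_{4s}|$ and, by Lemma 3.3,
$$\int_{B_s}\mu(A+a)\,\eta(da)\le\mu(x_0+B_{4s})\le\omega(4s).$$
Thus $\eta$ satisfies (9).

If $m\ge3$, the inequality $|B_{4\psi(a)}|>v$ and Lemma 3.3 give $\psi(a)\ge\lambda/(4G_m)$ on the support of $\eta$. Apply (5) and Lemma 2.8(ii) with $K=4G_m$ and $s_0=\lambda/(4G_m)$. If $m=2$, the same inequality and Lemma 4.2 give $\psi(a)>c_0\kappa$. Assume, as one may, that $k\kappa\ge1$, and apply (5) and Lemma 4.2 with $s_0=c_0\kappa$.

The densities in Examples 3.4 and 4.3 are spherically symmetric. The lower bounds follow from those examples and Lemma 2.3, with $S=d\mathbb Z^m$. In the first example take $v'=d^m$, and in the second take $d=2$. □

**Remark 6.2** Two questions are left open. For fixed $m\ge3$, Theorem 3.1 places the exponential rate of the worst-case risk between $-\log(1-\lambda/G_m)$ and $-\log(1-\lambda)$, but does not determine it. Also, the lattices in Sections 3–5 are obtained by averaging, and no explicit construction is given.
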